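\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\score}{\nabla\log}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}[2]{\operatorname{KL}(#1\,\|\,#2)}
\newcommand{\F}[2]{\operatorname{F}(#1\,\|\,#2)}
\newcommand{\back}{T^{\leftarrow}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The cost of deterministic density sampling}
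\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many evaluations of the score $\nabla\log\pi$ are needed to sample a density $\pi$ on $\R^d$ with a deterministic, invertible map of one Gaussian vector. We construct a smooth flow that follows any regular annealing path to total variation error $\eps$, in time polynomial in $d$, $1/\eps$ and the Wasserstein length of the path. It requires no assumption on training or generalization, and it covers all smooth log-concave targets. For smooth targets that only satisfy a log-Sobolev inequality, with dimension-free constants, we show that $\exp(O(\log^3(d/\eps)))$ queries suffice. When the constants are polynomial in $d$, we prove that every sampler that can be run backwards needs $e^{\Omega(d)}$ queries, even if it is given the normalized density. Langevin dynamics samples the same targets in polynomial time.
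\end{abstract}

\maketitle

\section{Introduction}
A diffusion model can be run as a stochastic or as an ordinary differential equation \cite{song}. The second form sends one Gaussian vector to one sample along a smooth trajectory, can be inverted, and comes with the density of its output. When the target $\pi$ is known only through its score, the corresponding pair is
\begin{align}
\d X_t&=\score\pi(X_t)\d t+\sqrt2\d B_t, \tag{SDE}\label{sde}\\
\d X_t&=\big(\score\pi-\score f_t\big)(X_t)\d t,\qquad X_t\sim f_t. \tag{ODE}\label{ode}
\end{align}
Both converge exponentially fast under a log-Sobolev inequality (LSI). Discretizing \eqref{sde} gives a polynomial-time algorithm \cite{VW}, but \eqref{ode} contains the score of its own law. Ilin, Sushko and Hu \cite{ISH} learn this score by Score-Based Transport Modeling (SBTM) \cite{BV}. They prove exponential convergence provided that the network trains and generalizes well enough, and they do not bound the cost of this proviso. The question behind their work therefore remains: \textbf{When can a deterministic flow sample $\pi$ from its score at a cost polynomial in the dimension?}

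{\bf Contributions.} For $d\ge2$ and $K\ge1$, let $\cP(d,K)$ be the set of positive $C^2$ densities on $\R^d$ with
\begin{equation}\label{class}
\|\nabla^2\log\pi\|_\op\le K,\qquad \E_\pi|x|^2\le Kd,\qquad \KL f\pi\le K\,\F f\pi\ \text{ for all }f,
\end{equation}
where $\F f\pi=\E_f|\score(f/\pi)|^2$. The last condition is the LSI with constant $K$. Langevin dynamics samples this class with $(dK/\eps)^{O(1)}$ queries. For invertible deterministic samplers we prove three results, with error measured in total variation.
\begin{enumerate}
\item Polynomial time suffices whenever a regular annealing path of polynomial length is available (Theorem \ref{thm:anneal}). In particular, log-concave targets cost $(dK/\eps)^{O(1)}$ (Corollary \ref{cor:lc}).
\item All of $\cP(d,K)$ can be sampled with $\exp(C_K\log^3(d/\eps))$ queries (Theorem \ref{thm:lsi}). For fixed $K$ the number of queries is thus quasi-polynomial.
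\item Sampling all of $\cP(d,K)$ requires $\exp(c\min\{d,\sqrt K\})$ queries (Theorem \ref{thm:lower}). So the LSI, which makes \eqref{sde} efficient, does not make any invertible method efficient.
\end{enumerate}

{\bf Related work.} For stochastic samplers under an LSI with condition number $\kappa$, the query complexity lies between $\Omega(\kappa)$ \cite{ZS} and $\kappa(d\kappa)^{o(1)}$ \cite{Guo26}. The exponential lower bound of \cite{HZ} is cited in \cite{ISH} as evidence that no tractable process leads from $\pi$ to a Gaussian and back. That bound concerns targets that no algorithm can sample. Ours gives the conclusion for targets that are easy to sample. Finite-particle guarantees for Stein variational gradient descent and its regularized form are proved in \cite{BBG,HBBG}.

Following a path of densities by solving a Poisson equation goes back to Moser \cite{Moser}. Neural versions appear in \cite{MF,NETS}, and \cite{NETS} bounds the error by the residual of the learned field. The samplers of \cite{Duan,Huang} estimate a flow velocity by Langevin Monte Carlo. Measuring an annealing path by its Wasserstein speed is due to \cite{GTC}, for a stochastic sampler. We know of no earlier unconditional polynomial bound, in total variation, for a single invertible flow computed from the score.

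Several tools are borrowed. Shifted grids are a standard way to make randomized answers consistent \cite{SZ}, and our commutator estimate is that of \cite{DL}. Baliga \cite{Baliga} learns smoothed scores from quasi-polynomially many samples, also using tensor bounds on derivatives. He assumes that all Gaussian posteriors have bounded covariance, which we do not. Counting eigenvalues by hypercontractivity is in the spirit of \cite{Milman}. The lower bound adapts the exploration of randomly labeled graphs \cite{GR,Childs} and the notion of distributional inversion \cite{IL}. One-way functions are used against posterior sampling in \cite{Gupta}.

{\bf Organization.} Section \ref{sec:alg} defines the model and the algorithm. Section \ref{sec:conv} proves the upper bounds, and Section \ref{sec:lower} the lower bound. Section \ref{sec:concl} lists what remains open.

\section{Deterministic sampling algorithm}\label{sec:alg}
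We write $|\cdot|$ for the Euclidean norm of a vector or tensor. Constants $c,C$ may change from line to line, and $0<\eps<1/2$.

\subsection{Reversible samplers}
A trained flow uses randomness twice: during training, and for the initial point. We call the first the \emph{tape} and the second the \emph{seed}. They are independent, and their laws do not depend on the target. In the upper bounds the seed law is $f_0=\N(0,I_d)$. In the lower bound it is any law on any space.

\begin{definition}\label{def:rev}
A \emph{reversible sampler} with budget $q$ and defect $\delta$ is a pair of algorithms $T,\back$ that share a tape $\omega$ and each make at most $q$ adaptive score queries. Given the tape and the target, $T$ is a deterministic function of the seed, while $\back$ may toss further coins. For each tape and each target in the class, if $Z\sim f_0$ and $Z'=\back(T(Z))$, then
\[
\TV(\operatorname{law}(Z'),f_0)\le\delta,\qquad \mathbb P\big(|T(Z')-T(Z)|>1\big)\le\delta .
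\]
The \emph{error} on $\pi$ is $\E_\omega\TV(T_\#f_0,\pi)$.
\end{definition}

The distance is taken before averaging over $\omega$, so one fixed map must be accurate. An exact inverse has defect zero.

\begin{remark}[Stable Euler schemes are reversible]\label{rem:euler}
Let $f_0=\N(0,I_d)$, and let $T$ consist of $J$ steps $x\mapsto x+\Delta t\,v_k(x)$ with $\Delta t\operatorname{Lip}(v_k)\le1/2$. Each step and its inverse are $2$-Lipschitz, and fixed-point iteration for the inverse gains one bit per evaluation of $v_k$. Put $\sigma=2^{-J}\delta/(Cd)$. Let $\back$ compute $T^{-1}$ to accuracy $\delta\sigma$ and add $\N(0,\sigma^2I)$ noise. The noise hides the numerical error up to $\delta/2$ in total variation and changes the seed law by at most $\delta/4$. The image moves by more than $1$ with probability at most $\delta/2$. So defect $\delta$ costs a factor $O(J+\log(d\Gamma/\delta))$ in the budget, where $\Gamma\ge1$ bounds all step lengths with probability $1-\delta/4$.
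\end{remark}

\subsection{Frozen Monte Carlo flows}
Let $(\pi_t)_{t\in[0,1]}$ be a path of positive densities. Write
\[
\ell(t,x)=\log\pi_t(x),\qquad g=\partial_t\ell,\qquad \cD v=\nabla_x\cdot v+v\cdot\nabla_x\ell,\qquad \|G\|_\pi=\int_0^1\E_{\pi_t}|G(t,\cdot)|\d t .
\]
In this notation the continuity equation reads $g+\cD v=0$. For $M\ge2$, call the path \emph{$M$-regular} if $\ell$ is $C^2$, its gradient and Hessian in $(t,x)$ have norm at most $M(1+|x|)^4$, and $\E_{\pi_t}e^{|x|/M}\le2$ for all $t$.

Suppose that $Y(t,x;\omega)$ is a Monte Carlo estimator of a suitable velocity. Simply fixing $\omega$ is not enough. The density of a flow responds to the divergence of the field, and the derivative of a long simulation in its starting point can be exponentially large. We therefore never differentiate $Y$. We evaluate it on randomly shifted grids and interpolate.

Put $D=d+1$ and $w=(t,x)$. Take a smooth $\psi_1:\R\to[0,1]$, supported in $(-\frac12,\frac12)$, equal to $1$ on an interval of length $1-1/D$, with $|\psi_1^{(j)}|\le CD^j$ for $j\le2$. Let $\psi(w)$ be $\prod_i\psi_1(w_i)$ divided by its integral, which is at least $1/4$. Then
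\begin{equation}\label{psi}
\psi\le4,\qquad|\nabla\psi|\le CD^2,\qquad|\nabla^2\psi|\le CD^3 .
\end{equation}
Let $\chi(x)\in[0,1]$ be smooth, equal to $1$ for $|x|\le R$ and to $0$ for $|x|\ge2R$, with $|\nabla\chi|\le2/R$. Functions on $[0,1]\times\R^d$ are extended by zero in time. The tape consists of independent uniform shifts $U_j\in[0,1]^D$ and independent copies $\omega_j$ of the estimator's randomness. Define
\begin{equation}\label{field}
v(w)=\frac1N\sum_{j=1}^N\ \sum_{z\in h(\mathbb Z^D+U_j)}\psi\Big(\frac{w-z}h\Big)\,(\chi Y)(z;\omega_j).
\end{equation}
The inner sum has at most one nonzero term near any point. So $v$ is $C^\infty$, and $N$ calls to $Y$ give $v$ and all its derivatives at $w$. The sampler is:
\begin{center}
\begin{tabular}{l}
\textsc{FrozenFlow}$(Y,R,h,N,J)$\\
\quad draw $(U_j,\omega_j)_{j\le N}$ once\\
\quad given a seed $x$, for $k=0,\dots,J-1$\\
\qquad $x:=x+v(k/J,x)/J$\\
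\quad output $x$
\end{tabular}
\end{center}
Summing $\log\det(I+\nabla_xv/J)$ along the trajectory gives the exact density of the output, without further queries.

For a general annealing path we use the following estimator, with parameters $S,\tau,\eta,H$. Let $X$ be the continuously interpolated Euler scheme with step $\eta$ for \eqref{sde} with target $\pi_t$, started at $x$. Draw $s\in[\tau,\tau+S]$ and $\theta\in[0,1]$ uniformly and independently. Set
\begin{equation}\label{est}
Y(t,x)=S\,\big\langle X_s,\nabla_x g(t,\theta X_s)\big\rangle\,\frac{X_\tau-x-\tau\score\pi_t(x)}{2\tau},
\end{equation}
and replace $Y$ by $0$ if $|Y|>H$. On the geometric path $\pi_t\propto f_0^{1-t}\pi^t$ we have $\nabla_xg=\score\pi+x$, so only the score of $\pi$ is needed.

\section{Convergence analysis}\label{sec:conv}
\textbf{How many queries does a frozen flow need?} Theorem \ref{thm:freeze} reduces this question to Monte Carlo estimation of a velocity. Theorem \ref{thm:anneal} carries out the estimation along an annealing path, and Theorem \ref{thm:lsi} treats targets for which no path is given. We write $\p$ for a quantity at most $(dM)^C$, which may change from line to line.

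\subsection{Error of the frozen flow}
\begin{theorem}[A Monte Carlo velocity gives a deterministic flow]\label{thm:freeze}
Let $(\pi_t)$ be $M$-regular. There is $\beta\ge(\eps/dM)^C$, depending only on $d,M,\eps$, with the following property. Suppose that a measurable field $u$ and an estimator $Y$ satisfy, for some $H\ge1$,
\[
\|u\|_\pi\le M,\qquad\|g+\cD u\|_\pi\le\eps,\qquad\|\E Y-u\|_\pi\le\beta,\qquad|Y|\le H,
\]
where the divergence of $u$ is taken weakly. Then for suitable $R,1/h,N,J\le(dMH/\eps)^C$, \textsc{FrozenFlow} is a smooth diffeomorphism $T$ of the form in Remark \ref{rem:euler}, and $\E\TV(T_\#\pi_0,\pi_1)\le C\eps$.
\end{theorem}

\begin{proof}
If $\Phi_t$ is the flow of a compactly supported field $\tilde v$, smooth in space and piecewise smooth in time, then
\[
\partial_t\big[\pi_t(\Phi_t)\det\nabla\Phi_t\big]=\big(\pi_t\,(g+\cD\tilde v)\big)(\Phi_t)\det\nabla\Phi_t .
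\]
Integrating absolute values and changing variables gives
\begin{equation}\label{resid}
2\TV\big((\Phi_1)_\#\pi_0,\pi_1\big)\le\|g+\cD\tilde v\|_\pi .
\end{equation}
No Gr\"onwall factor appears. We bound the residual of $\E v$, then of $v$, then of the Euler scheme.

\emph{The mean.} By regularity, $\|(1-\chi)g\|_\pi+\|\nabla\chi\cdot u\|_\pi\le\p/R$. Take $R=\p/\eps$ so that this is at most $\eps$. Put
\[
\Lambda=M(1+3R)^4,\qquad h=\frac{\eps}{\Lambda M\sqrt D},\qquad\beta=\frac{\eps h}{D^2},\qquad\psi_h=h^{-D}\psi(\cdot/h).
\]
On $[0,1]\times\{|x|\le3R\}$, both $\ell$ and its gradient are $\Lambda$-Lipschitz. In this set the density changes by at most a factor $e$ over distance $h\sqrt D$. Hence, for $G$ supported in $\{|x|\le2R\}$ and a kernel $k$ supported in $[-h/2,h/2]^D$,
\begin{equation}\label{conv}
\|k*G\|_\pi\le e\|k\|_{L^1}\|G\|_\pi .
\end{equation}
Let $r=g+\cD u$ and $\bar u=\psi_h*(\chi u)$. Since $\cD(\chi u)=\chi r-\chi g+\nabla\chi\cdot u$,
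\[
g+\cD\bar u=\big[g-\psi_h*(\chi g)\big]+\psi_h*(\chi r+\nabla\chi\cdot u)+\big[\nabla_x\ell\cdot\bar u-\psi_h*(\chi u\cdot\nabla_x\ell)\big].
\]
The function $\chi g$ is bounded by $\Lambda$ and is $3\Lambda$-Lipschitz on $[0,1]\times\R^d$. Treating times within $h$ of the endpoints separately, the first term has norm at most $\eps+C\Lambda h\sqrt D$. By \eqref{conv}, the second has norm at most $2e\eps$. The third is pointwise at most $\Lambda h\sqrt D\,\psi_h*|\chi u|$, so its norm is at most $e\eps$.

Averaging \eqref{field} over the tape gives $\E v=\psi_h*(\chi\E Y)$. By \eqref{psi}, \eqref{conv} and $\Lambda\le1/h$, we have $\|\cD(\E v-\bar u)\|_\pi\le CD^2\beta/h=C\eps$. Thus $\|g+\cD\E v\|_\pi\le C\eps$.

\emph{The fluctuation.} At each point, $\cD v$ is an average of $N$ independent variables with mean $\cD\E v$, each bounded by $CD^2H/h$. With $N=\lceil(D^2H/h\eps)^2\rceil$, its standard deviation is at most $C\eps$. Hence $\E\|g+\cD v\|_\pi\le C\eps$.

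\emph{Time stepping.} For every tape, $v$ and its first two derivatives are bounded by $\Gamma=CD^3H/h^2$. Take $J=\lceil(d+\Lambda)\Gamma^2/\eps\rceil$ and $t_k=k/J$. For $t_k\le t\le t_{k+1}$, the map $\Psi_t(x)=x+(t-t_k)v(t_k,x)$ is a diffeomorphism because $\Gamma/J\le1/2$. The scheme is the exact flow of the field $\tilde v$ defined by $\tilde v(t,\Psi_t(x))=v(t_k,x)$. This field vanishes for $|x|\ge3R$, and
\[
\nabla_x\tilde v(t,\Psi_t(x))=\nabla_xv(t_k,x)\big(I+(t-t_k)\nabla_xv(t_k,x)\big)^{-1}.
\]
Therefore $|\tilde v-v|+\|\nabla_x\tilde v-\nabla_xv\|_\op\le C\Gamma^2/J$, and $\|\cD(\tilde v-v)\|_\pi\le C\eps$. Now apply \eqref{resid}.
\end{proof}

\subsection{Annealed dynamics}
The Wasserstein speed of the path is
\[
|\dot\pi_t|=\sup\big\{\E_{\pi_t}[g\varphi]:\ \varphi\in C_c^\infty,\ \E_{\pi_t}|\nabla\varphi|^2\le1\big\},
\]
and its length is $\int_0^1|\dot\pi_t|\d t$.

\begin{theorem}[Short paths can be followed in polynomial time]\label{thm:anneal}
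Let $(\pi_t)$ be an $M$-regular path from $f_0$ to $\pi$, of length at most $M$, with $\|\nabla_x^2\ell\|_\op\le M$. For suitable parameters, \textsc{FrozenFlow} with the estimator \eqref{est} is a smooth diffeomorphism and a reversible sampler with error and defect at most $\eps$. It uses $(dM/\eps)^C$ arithmetic operations and evaluations of $\score\pi_t$ and $\partial_t\score\pi_t$.
\end{theorem}

\begin{remark}
The densities $\pi_t$ need not satisfy any functional inequality, and the chains in \eqref{est} need not mix. A bound on the length is natural, because a flow with speed at most $M$ traces a path of length at most $M$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:anneal}]
We verify the hypotheses of Theorem \ref{thm:freeze}. Fix $t$. Let $\cL=\Delta+\score\pi_t\cdot\nabla$ and $P_s=e^{s\cL}$, and let $\|\cdot\|_2$ be the norm of $L^2(\pi_t)$. Set
\[
u=\nabla\int_\tau^{\tau+S}P_sg\d s,\qquad\text{so that}\qquad g+\cD u=(g-P_\tau g)+P_{\tau+S}g .
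\]
If $\mu_g$ is the spectral measure of $g$ for $-\cL$, then $|\dot\pi_t|^2=\int\lambda^{-1}\d\mu_g$ and $\|\nabla g\|_2^2=\int\lambda\d\mu_g$. The spectral theorem gives
\[
\|u\|_2\le|\dot\pi_t|,\qquad\|P_{\tau+S}g\|_2\le S^{-1/2}|\dot\pi_t|,\qquad\|g-P_\tau g\|_2\le\sqrt\tau\|\nabla g\|_2\le\p\sqrt\tau .
\]
Take $S=(2M/\eps)^2$ and $\tau\le1/M$ with $\p\sqrt\tau\le\eps/2$. Integrating in $t$ gives $\|u\|_\pi\le M$ and $\|g+\cD u\|_\pi\le\eps$.

For the bias, first let $X$ in \eqref{est} be the exact diffusion, and omit the truncation. Let $G=g-g(t,0)$ and $Q_r=\nabla_xX_r$, so that $\|Q_r-I\|_\op\le2Mr$ for $r\le\tau$. The Bismut--Elworthy--Li formula \cite{EL} states that, for $s\ge\tau$,
\[
\nabla P_sg(x)=\nabla P_sG(x)=\E\Big[G(X_s)\,\frac1{\sqrt2\,\tau}\int_0^\tau Q_r^\top\d B_r\Big].
\]
The inner product in \eqref{est} has $\theta$-average $G(X_s)$ and is at most $M(1+|X_s|)^5$ in absolute value. The last factor in \eqref{est} differs from the stochastic weight above by
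\[
\frac1{\sqrt2\,\tau}\int_0^\tau(I-Q_r)^\top\d B_r+\frac1{2\tau}\int_0^\tau\big(\score\pi_t(X_r)-\score\pi_t(x)\big)\d r .
\]
When $x\sim\pi_t$, the process is stationary and $\E|X_r-x|^4\le\p r^2$ for $r\le1$. So this difference has $L^2$ norm at most $\p\sqrt\tau$. Cauchy--Schwarz gives
\[
\E_{\pi_t}|\E Y-u|\le\p S\sqrt\tau,\qquad\E_{\pi_t}\E|Y|^2\le\p S^2/\tau .
\]
Truncation at $H$ therefore adds a bias of at most $\p S^2/(\tau H)$.

Finally, replace the diffusion by its Euler scheme. By Girsanov's theorem, the relative entropy of the first path law with respect to the second, averaged over $x\sim\pi_t$, is at most
\[
\frac14\int_0^{\tau+S}\E\big|\score\pi_t(X_r)-\score\pi_t(X_{\eta\lfloor r/\eta\rfloor})\big|^2\d r\le\p S\eta .
\]
Given $s$ and $\theta$, the truncated $Y$ is a functional of the path bounded by $H$. By Pinsker's inequality the added bias is at most $H\sqrt{\p S\eta}$. Choose $\tau$, then $H$, then $\eta$ to make each of the three biases at most $\beta/3$. All of $1/\tau,H,1/\eta$ are at most $(dM/\eps)^C$, and one call to $Y$ takes $O(S/\eta)$ steps. Theorem \ref{thm:freeze} with $\eps/C$ in place of $\eps$, and Remark \ref{rem:euler}, finish the proof.
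\end{proof}

\begin{corollary}[Log-concave targets]\label{cor:lc}
Log-concave targets that satisfy the first two conditions in \eqref{class} have a reversible sampler with error and defect at most $\eps$. It is a smooth diffeomorphism of $\R^d$ and uses $(dK/\eps)^C$ score queries and arithmetic operations.
\end{corollary}

\begin{proof}
Use the geometric path, and let $\p$ denote quantities at most $(dK)^C$. The score has mean zero, so $|\score\pi(x)|\le K|x|+K\sqrt{Kd}$. On half of the unit ball about $x$ we have $\pi\ge e^{-K/2}\pi(x)$. Borell's tail bound $\pi(|x|\ge r)\le Ce^{-cr/\sqrt{Kd}}$ then gives $\pi(x)\le e^{\p-|x|/\p}$. The ball of radius $2\sqrt{Kd}$ has mass at least $3/4$, and the score is at most $\p$ on it. Hence $\pi\ge e^{-\p}$ on the unit ball.

Both bounds also hold for $f_0$, so $\pi_t(x)\le e^{\p-|x|/\p}$ for all $t$. By Jensen's inequality, $\E_{\pi_t}e^{|x|/M}\le2$ for some $M=\p$. With $G=\log(\pi/f_0)$ we have $\partial_t\ell=G-\E_{\pi_t}G$ and $\partial_t^2\ell=-\operatorname{Var}_{\pi_t}G$. Since $|G(x)-G(0)|\le\p(1+|x|)^2$, the path is $\p$-regular. A log-concave law has Poincar\'e constant at most $C\E|x|^2$ \cite{Bobkov}, so $|\dot\pi_t|^2\le\p\operatorname{Var}_{\pi_t}G\le\p$. Theorem \ref{thm:anneal} applies.
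\end{proof}

\subsection{Log-Sobolev targets}
An LSI for $\pi$ does not supply an annealing path. We replace most of the path by learning a smoothed version of $\pi$. In this subsection constants depend on $K$, and $p^s=p*\N(0,sI)$.

\begin{theorem}[Quasi-polynomial cost for fixed constants]\label{thm:lsi}
The class $\cP(d,K)$ has a reversible sampler, given by a diffeomorphism of $\R^d$, with error and defect at most $\eps$ and budget $\exp(C_K\log^3(d/\eps))$.
\end{theorem}

\begin{remark}
This bound counts queries only. The proof searches a finite net of densities, and it does not give an efficient running time.
\end{remark}

We use the following known facts. Let $\mu\propto e^{-\Psi}$ be smooth, with $\|\nabla^2\Psi\|_\op\le b$ and LSI constant $\alpha$. Let $P_t$ be its Langevin semigroup. Then \cite{BGL}
\begin{gather}
\KL{fP_t}\mu\le e^{-t/\alpha}\KL f\mu,\qquad W_2^2(f,\mu)\le4\alpha\KL f\mu,\label{f1}\\
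\|P_t\varphi\|_{L^r(\mu)}\le\|\varphi\|_{L^2(\mu)}\quad\text{for }2\le r\le1+e^{t/\alpha}.\label{f2}
\end{gather}
Moreover, $1$-Lipschitz functions are sub-Gaussian with variance proxy $2\alpha$. LSI constants add under convolution, and a product has the larger of the two constants. By \cite{BoGL} and \cite{Wang} respectively,
\begin{equation}\label{f3}
\KL{fP_1}\mu\le C_bW_2^2(f,\mu),\qquad(P_1\varphi(x))^2\le P_1(\varphi^2)(y)\,e^{C_b|x-y|^2}.
\end{equation}
For a vector-valued map $G$, put $\|G\|_{(j)}=\sup_{x,\,|v|=1}|\nabla^j\langle v,G\rangle(x)|$. Fix $a=1/(4K)$.

\begin{lemma}[Smoothed scores are analytic]\label{lem:an}
For $p\in\cP(d,K)$ and $j\ge1$ we have $\|\score p^a\|_{(j)}\le b^jj!$, where $b=2/a^2$.
\end{lemma}

\begin{proof}
We have $\score p^a(y)=(m(y)-y)/a$, where $m(y)$ is the mean of $\nu_y\propto p(x)e^{-|x-y|^2/2a}$. This law is $1$-strongly log-concave, so its Poincar\'e constant is at most $1$. Write $\nu_{y+a\theta}=e^{\theta\cdot x-\Lambda(\theta)}\nu_y$, and let $A_j(x)=\nabla_\theta^je^{\theta\cdot x-\Lambda(\theta)}|_{\theta=0}$.

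For a symmetric $j$-tensor $Q$ with $j\ge1$, the polynomial $\langle A_j,Q\rangle$ has $\nu_y$-mean zero. Its $i$th partial derivative is $j\langle A_{j-1},Q_i\rangle$, where $Q_i$ is the $i$th slice of $Q$. Induction with the Poincar\'e inequality gives $\|\langle A_j,Q\rangle\|_{L^2(\nu_y)}\le j!|Q|$. Hence, for $|v|=1$,
\[
a^j\big\langle\nabla^j\langle v,m\rangle(y),Q\big\rangle=\operatorname{Cov}_{\nu_y}\big(\langle v,x\rangle,\langle A_j,Q\rangle\big)\le j!|Q| .
\]
So $\|m\|_{(j)}\le a^{-j}j!$, and the lemma follows.
\end{proof}

\begin{lemma}[Analytic functions lie near a small subspace]\label{lem:sub}
Let $\mu\propto e^{-\Psi}$ on $\R^n$, $n\ge2$, have LSI constant $\alpha$. Suppose $\|\nabla\Psi\|_{(j)}\le b^jj!$ for $j\ge1$, and let $A\ge2b\ge2$. For each integer $k\ge1$ there is a subspace of $L^2(\mu)$, of dimension at most $n^{Ck^2}$, that is within $e^{-k}$ of every $\varphi$ with $\sup|\nabla^j\varphi|\le A^jj!$ for all $j\ge1$. Here $C$ depends only on $\alpha$ and $A$.
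\end{lemma}

\begin{proof}
Let $\cL=\Delta-\nabla\Psi\cdot\nabla$, and take the spectral subspace $E$ of $-\cL$ for $[0,\lambda]$, where $\lambda=36A^2k^2$.

\emph{Approximation.} Smooth functions whose derivatives have polynomial growth lie in the domain of $\cL$. For such $G$, Bochner's identity gives $\|\cL G\|_2\le\|\nabla^2G\|_2+\sqrt b\|\nabla G\|_2$. Commuting $\nabla^i$ with $\cL$ by the Leibniz rule yields
\[
\|\nabla^i\cL G\|_2\le\|\nabla^{i+2}G\|_2+\sqrt b\|\nabla^{i+1}G\|_2+\sum_{j=1}^i\binom ijb^jj!\,\|\nabla^{i-j+1}G\|_2 .
\]
We have $\binom ijj!\,(i-j+1+2l)!\le(i+1+2l)!$ and $b/A\le1/2$. So induction on $l$ gives
\[
\|\nabla^i\cL^l\varphi\|_2\le(3A^2)^lA^i(i+2l)!\qquad(i+l\ge1).
\]
The distance from $\varphi$ to $E$ is therefore at most $\lambda^{-k}\|\cL^k\varphi\|_2\le(12A^2k^2/\lambda)^k\le e^{-k}$.

\emph{Dimension.} Let $\bar x$ be the mean of $\mu$, so that $\E_\mu|y-\bar x|^2\le Cn$. Take logarithms in the second inequality of \eqref{f3} and average over $y\sim\mu$. By Jensen's inequality,
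\[
(P_1G(x))^2\le\|G\|_2^2\,e^{C_1(|x-\bar x|^2+n)} .
\]
Let $r=C_2n$ and $t=\alpha\log r$. A unit vector $\zeta\in E$ equals $P_{t+1}\zeta'$ with $\|\zeta'\|_2\le e^{\lambda(t+1)}$. Apply the last display to $G=|P_t\zeta'|^{r/2}$, and use Jensen's inequality and \eqref{f2}:
\[
\zeta(x)^2\le e^{2\lambda(t+1)}e^{2C_1(|x-\bar x|^2+n)/r}.
\]
This holds for all unit $\zeta\in E$, so the same bound holds for $\sum_i\zeta_i(x)^2$ over any finite orthonormal family in $E$. For large $C_2$, sub-Gaussian concentration bounds the $\mu$-integral of the second factor by a constant. Hence $\dim E\le Ce^{2\lambda(t+1)}\le n^{Ck^2}$.
\end{proof}

\begin{lemma}[The smoothed class is small]\label{lem:net}
The set $\{p^{2a}:p\in\cP(d,K)\}$ contains an $\eps$-net $\mathcal F$ in total variation with $\log|\mathcal F|\le\exp(C\log^3(d/\eps))$.
\end{lemma}

\begin{proof}
Let $\mathcal C=\{p^a:p\in\cP(d,K)\}$ and $\delta=\eps\sqrt a/7$. Members of $\mathcal C$ have LSI constant at most $K+1$, second moment at most $Cd$, and score at most $C\sqrt d$ at the origin. Let $P^\nu$ be the Langevin semigroup of $\nu\in\mathcal C$. By \eqref{f1} and \eqref{f3}, there is $t_*$ depending only on $K$ such that
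\begin{equation}\label{contract}
W_2(\rho P^\nu_{t_*},\nu)\le\tfrac14W_2(\rho,\nu)\qquad\text{for all }\rho,\nu\in\mathcal C .
\end{equation}

Fix $\rho\in\mathcal C$. Put $J=\lceil Cd/\delta^2\rceil$, $\eta=t_*/J$ and $\mu=\rho\otimes\N(0,I_{dJ})$. For $(y,\xi)\sim\mu$, define the Euler iterates
\[
\Phi_k^\nu=y+\sqrt{2\eta}\sum_{i=1}^k\xi_i+\eta\sum_{i=0}^{k-1}\score\nu(\Phi_i^\nu).
\]
Gr\"onwall's lemma gives $\|\Phi^\nu_J\|_{L^2(\mu)}\le C\sqrt d$ and $W_2((\Phi^\nu_J)_\#\mu,\rho P^\nu_{t_*})\le C\sqrt{d\eta}\le\delta$.

To bound the derivatives of $\Phi_J^\nu$, put $\widehat G(r)=\sum_{j\ge1}\|G\|_{(j)}r^j/j!$. The number $\|G\|_{(j)}$ bounds the operator norm of $\nabla^jG$ from its output index to its other indices. Operator norms multiply under tensor products, so Fa\`a di Bruno's formula gives $\widehat{G\circ G'}\le\widehat G\circ\widehat{G'}$. By Lemma \ref{lem:an}, $\widehat{\score\nu}(r)\le2br$ for $r\le1/(2b)$. With $A=2b\sqrt{1+2t_*}\,e^{2bt_*}$, induction on $k$ gives
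\[
\widehat{\Phi^\nu_k}(1/A)\le\sqrt{1+2t_*}\,(1+2b\eta)^k/A\le1/(2b).
\]
Thus $\|\Phi^\nu_J\|_{(j)}\le A^jj!$ for every $\nu\in\mathcal C$.

Apply Lemma \ref{lem:sub} to $\mu$ with $k=\lceil\log(8d/\delta)\rceil$, coordinate by coordinate. All the maps $\Phi^\nu_J$ lie within $\delta/8$ of a ball of radius $C\sqrt d$ in one subspace of dimension $\exp(C\log^3(d/\delta))$. Covering this ball, we split them into at most $\mathcal M$ groups of $L^2(\mu)$-diameter at most $\delta$, where $\log\mathcal M\le\exp(C\log^3(d/\delta))$.

Now take a subset of $\mathcal C$ of $W_2$-diameter at most $r$, choose $\rho$ in it, and split it by these groups. By \eqref{contract}, two laws in the same group are at distance at most $r/2+3\delta$. Start from $\mathcal C$, whose diameter is at most $C\sqrt d$, and repeat $C\log(d/\delta)$ times. This gives at most $\mathcal M^{C\log(d/\delta)}$ sets of diameter at most $7\delta$. Finally, $\TV(p^{2a},\tilde p^{2a})\le W_2(p^a,\tilde p^a)/\sqrt a$, so one member of each set gives the net.
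\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lsi}]
\emph{From $f_0$ to $\pi^{2a}$.} The LSI gives $\KL{f_0}\pi\le Cd$. The Euler scheme for \eqref{sde} therefore reaches total variation error $\eps$ with $(d/\eps)^C$ queries \cite{VW}. Using the tape, run it $n=\lceil\eps^{-2}\log(2|\mathcal F|)\rceil$ times and add $\N(0,2aI)$ noise to each output. Given $n$ samples from any law $f$, the minimum distance estimate \cite[Chapters 6--7]{DevL} selects $\hat f\in\mathcal F$ with
\[
\E\TV(\hat f,f)\le3\min_{f'\in\mathcal F}\TV(f',f)+C\sqrt{\log(2|\mathcal F|)/n}.
\]
So $\E\TV(\hat f,\pi^{2a})\le C\eps$. Let $T_1$ be the Knothe--Rosenblatt diffeomorphism from $f_0$ to $\hat f$. Neither it nor its inverse needs further queries.

\emph{From $\pi^{2a}$ to $\pi$.} Let $s_0=\eps^2/(4Kd)$. Since $\E_\pi|\score\pi|^2\le Kd$, we have $\TV(\pi^{s_0},\pi)\le\sqrt{s_0Kd}\le\eps$. Consider the path $\pi^s$ with $s=2a-(2a-s_0)t$. By the heat equation it has the exact velocity
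\[
u(t,y)=\frac{2a-s_0}{2s}\,\E[X-y],\qquad X\sim\nu_{s,y}\propto\pi(x)e^{-|x-y|^2/2s}.
\]
The potential of $\nu_{s,y}$ has Hessian between $\frac1{2s}I$ and $\frac3{2s}I$, and its minimizer is within $2s|\score\pi(y)|$ of $y$. Hence $\E|X-y|^4\le C(|y|+\sqrt d)^4$. The first two derivatives of $\log\pi^s(y)$ in $(s,y)$ are polynomials in $d$, $1/s$ and moments of $X-y$ of total order at most four. So the path is $M$-regular and $\|u\|_\pi\le M$, with $M=(d/\eps)^C$.

Langevin Monte Carlo started at $y$ samples $\nu_{s,y}$ to $W_2$-error $\gamma(1+|y|)$ with $(d/\gamma)^C$ queries \cite{DK}. Use its output in place of $X$, and truncate at $H$. The resulting estimator has bias at most $M^C(\gamma+1/H)$ in $\|\cdot\|_\pi$. Theorem \ref{thm:freeze} gives a diffeomorphism $T_2$, at polynomial cost, with $\E\TV((T_2)_\#\pi^{2a},\pi^{s_0})\le C\eps$.

The map $T_2\circ T_1$ has error at most $C\eps$. To reverse it, apply Remark \ref{rem:euler} to $T_2$ and then apply $T_1^{-1}$. The added noise changes $\hat f$ by at most $\sigma\sqrt{Kd}$, so that remark is still valid. Rescaling $\eps$ completes the proof.
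\end{proof}

\section{Lower bound}\label{sec:lower}
\textbf{Can the cost be polynomial in both $d$ and $K$, as it is for Langevin dynamics?} It cannot. We place the target along a huge random expander. A random walk reaches a uniform point of this graph quickly. A reversible sampler would also find a path to a \emph{prescribed} point, and that takes exponentially many queries.

\begin{theorem}[Exponential separation]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds with $m=\min\{d,\lfloor c\sqrt K\rfloor\}$. Every reversible sampler for $\cP(d,K)$ with budget $q\le e^{m/10}$ and defect $\delta$ has error at least
\[
1-2\delta-Ce^{-m/5}
\]
on some target. This remains true if a query at $x$ returns the normalized density $\pi$ on the whole unit ball about $x$. It also holds for samplers that output $n\le e^{m/10}$ particles, with the error measured against $\pi^{\otimes n}$.
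\end{theorem}

\begin{remark}[Consequence for SBTM]
Put the training particles and the network initialization of SBTM on the tape. The trained networks then define an Euler scheme that transports $f_0$. If its steps are stable as in Remark \ref{rem:euler}, the theorem applies, whatever the architecture and the amount of training. On the targets below, the rate proved in \cite{ISH} would give convergence by time $O(d^2\log d)$. No such implementation achieves this for the transported law with $e^{o(d)}$ queries. The theorem says nothing about weak metrics, or about the law of one particle averaged over the others.
\end{remark}

Until the proof of the theorem, $d$ is larger than an absolute constant.

\subsection{The hard targets}
Put $R=\sqrt d$ and $N=\lceil e^{d/2}\rceil$. Let $\sigma_1,\sigma_2$ be independent uniform permutations of $\{1,\dots,N\}$. They define a multigraph with $2N$ edges $e=(v,\sigma_i(v))$. Vertex $1$ is the \emph{root}, placed at $y_1=0$. The other positions $y_v$ are independent and uniform in the ball of radius $R$. An edge $e=(v,w)$ is drawn as the segment $y_e(t)=(1-t)y_v+ty_w$.

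Let $\gamma_s$ be the density of $\N(0,s^2I)$, and let $\tau$ be a small absolute constant. Put $k(x)=\gamma_\tau(x)\chi_0(|x|/R)$, where the smooth cutoff $\chi_0\in[0,1]$ equals $1$ up to $1/800$ and $0$ from $1/400$ on. With $s(t)=\tau+(1-\tau)t$, define
\[
\rho(x)=\gamma_1(x)+\int_0^1\gamma_{s(t)}(x)\d t+\sum_e\int_0^1k(x-y_e(t))\d t,\qquad\pi=\rho/\mathcal Z .
\]
The first two terms lead from the rest of space to the root. The constant $\mathcal Z=2+2N\int k$ is the same for all instances.

By Friedman's theorem \cite{Friedman}, the second adjacency eigenvalue is at most $2\sqrt3+o(1)<3.5$ with probability tending to one. On this event, which we call $\mathcal G$, every function $\phi$ on the vertices with average $\bar\phi$ satisfies
\begin{equation}\label{gap}
\sum_v(\phi(v)-\bar\phi)^2\le2\sum_{e=(v,w)}(\phi(v)-\phi(w))^2 .
\end{equation}

\begin{lemma}\label{lem:hard}
Always $N\le\mathcal Z\le e^d$ and $\KL{\gamma_1}\pi\le d$. On $\mathcal G$, $\pi\in\cP(d,Cd^2)$.
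\end{lemma}

\begin{proof}
Let $\tilde\rho$ be $\rho$ with $\gamma_\tau$ in place of $k$. If $|y|\le R$ and $|x-y|\ge R/800$, then for small enough $\tau$,
\[
\log\frac{\gamma_\tau(x-y)}{\gamma_1(x)}\le d\log\frac1\tau+d-\Big(\frac1{2\tau^2}-1\Big)|x-y|^2\le-d .
\]
Thus $\tilde\rho-\rho\le2Ne^{-d}\gamma_1$, and $\rho\le\tilde\rho\le2\rho$. Since $\int\tilde\rho=2N+2$ and $\rho\ge\gamma_1$, the first claims follow. Clearly $\E_\pi|x|^2\le Cd$.

\emph{Smoothness.} For $|x|\le2R$, the gradient and Hessian of each component of $\rho$ are at most $CR$ and $Cd$ times the corresponding component of $\tilde\rho$. So $|\nabla\rho|\le CR\rho$ and $\|\nabla^2\rho\|_\op\le Cd\rho$ there. For $|x|\ge2R$, with $\lambda=s(t)^{-2}-1$,
\[
\frac\rho{\gamma_1}=1+\int_0^1(1+\lambda)^{d/2}e^{-\lambda|x|^2/2}\d t .
\]
The integrand is at most $e^{-\lambda|x|^2/4}$, so its gradient and Hessian have operator norm at most $C$. Hence $V=\log(\rho/\gamma_1)$ satisfies, everywhere,
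\[
V\ge0,\qquad|\nabla V|^2\le Cd,\qquad\|\nabla^2V\|_\op\le Cd .
\]

\emph{Poincar\'e inequality.} Fix a smooth test function $u$, and let $\mathcal E=\int|\nabla u|^2\tilde\rho$. Let $\mathcal E_e$ be the part of $\mathcal E$ due to the edge $e$, and put $\phi(v)=(u*\gamma_\tau)(y_v)$. Segments have length at most $2R$. By Cauchy--Schwarz, for $e=(v,w)$ and $t\in[0,1]$,
\[
\big((u*\gamma_\tau)(y_e(t))-\phi(v)\big)^2\le4d\,\mathcal E_e .
\]
Differentiating $\E u(s(t)\xi)$ with $\xi\sim\gamma_1$ gives in the same way $(\int u\gamma_{s(t)}-\phi(1))^2\le d\,\mathcal E$. By \eqref{gap}, $\sum_v(\phi(v)-\bar\phi)^2\le8d\,\mathcal E$. Each Gaussian component has Poincar\'e constant at most $1$. Adding the variances within components and the squared deviations of their means,
\[
\int(u-\bar\phi)^2\tilde\rho\le\mathcal E+Cd\,\mathcal E+C\sum_v(\phi(v)-\bar\phi)^2\le Cd\,\mathcal E .
\]
As $\rho\le\tilde\rho\le2\rho$, the Poincar\'e constant $C_P$ of $\pi$ is at most $Cd$.

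\emph{Log-Sobolev inequality.} The Gaussian LSI and the bounds on $V$ give
\[
\KL f\pi\le\KL f{\gamma_1}+\log\mathcal Z\le\tfrac12\F f{\gamma_1}+d\le\F f\pi+Cd .
\]
By Rothaus's lemma \cite[Section 5.1]{BGL}, an inequality $\operatorname{KL}\le\operatorname F+B$ and a Poincar\'e inequality imply an LSI with constant $1+(B+2)C_P/4$. Here this is at most $Cd^2$.
\end{proof}

\subsection{Exploring the graph}
Say that an edge \emph{touches} $x$ if its segment is within $R/200$ of $x$. Only these edges affect $\pi$ on the unit ball about $x$. Say that a run of an algorithm \emph{visits} $v$ if one of its queries is within $R/8$ of $y_v$. It \emph{reaches} an edge if a path of visited vertices joins the root to an endpoint of that edge.

\begin{lemma}\label{lem:explore}
Let an algorithm make at most $Q=3e^{d/10}$ queries to the random target above, after being given the endpoint positions of $n\le Q$ independent uniform edges. With probability at least $1-Ce^{-d/5}$:
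\begin{enumerate}
\item[(i)] if $n=0$, it reaches every edge that touches one of its queries;
\item[(ii)] it reaches none of the given edges.
\end{enumerate}
\end{lemma}

\begin{proof}
We simulate the oracle. Initially the given edges are \emph{revealed}, and their endpoints and the root are \emph{known}. These $2n+1$ vertices are distinct except with probability $CQ^2/N$. To \emph{open} a known vertex is to reveal its edges and make their endpoints known, with their positions. On a query $x$, if some known unopened vertex lies within $R/8$ of $x$, the simulator opens the first one. It then answers using the first two terms of $\rho$ and the revealed edges.

Given the history, the permutations are uniform extensions of their revealed values. The unknown positions are uniform, and independent of each other and of the permutations. There are never more than $CQ$ known vertices. We exclude three events.
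\begin{enumerate}
\item[(a)] Two vertices are within $R/4$ of each other. This has probability at most $N^24^{-d}$.
\item[(b)] Initially or after some opening, an unrevealed edge has both endpoints known. This has probability at most $CQ^3/N$.
\item[(c)] After its opening step, some query is within $R/8$ of an unknown vertex, or within $R/100$ of a point $(1-t)y_v+ty_w$. Here $v,w$ are the endpoints of an edge in either order, $w$ is unknown, $1/20\le t\le1$ and $400t\in\mathbb Z$. Conditioning on everything except the unknown position and comparing volumes, each possibility has probability at most $5^{-d}$. The total is at most $CQN5^{-d}$.
\end{enumerate}
The sum of these probabilities is at most $Ce^{-d/5}$. Assume that none of the events occurs.

Let $v$ be within $R/8$ of a query $x$. By (a) it is the only such vertex, and by (c) it is known after the opening step. No other vertex was opened in this step, so $v$ was already known and is now open.

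Suppose that an unrevealed edge touches $x$. Rounding $t$ to a multiple of $1/400$ gives a point of its segment within $R/100$ of $x$. By (b) the edge has an unknown endpoint. By (c) this endpoint has weight less than $1/20$ at that point. The other endpoint is then within $R/100+R/10<R/8$ of $x$. So it is open and the edge is revealed, a contradiction.

Thus all simulated answers are correct, and the visited vertices are exactly the open ones. If $n=0$, each revealed edge has an open endpoint, and each open vertex is joined to the root through open vertices. This proves (i). By (b), an opening never joins two components of the revealed graph. A path of open vertices uses only revealed edges, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that $m$ is large. Choose $c$ so that $Cm^2\le K$ for the constant of Lemma \ref{lem:hard}. If $m<d$, build the target in dimension $m$, multiply it by a standard Gaussian, and measure all distances below in the first $m$ coordinates. So we may take $m=d$.

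Draw the target conditionally on $\mathcal G$. This at most doubles the failure probability in Lemma \ref{lem:explore}. Let $T$ make one extra query, at its first output particle. For a fixed target and tape, and $x=(x^1,\dots,x^n)$, define
\[
\varphi(x)=\mathbb P\big(\text{the run of $T$ on the seed $\back(x)$ reaches every edge within $R/400$ of $x^1$}\big),
\]
where the probability is over the coins of $\back$. We show that $\varphi$ separates $T_\#f_0$ from $\pi^{\otimes n}$.

First let $x=T(Z)$ with $Z\sim f_0$, and put $Z'=\back(x)$. Lemma \ref{lem:explore}(i) applies to the run of $T$ on a seed drawn from $f_0$. Given the target and the tape, the law of $Z'$ is within $\delta$ of $f_0$. So (i) holds for the run on $Z'$ except with probability $\delta+Ce^{-d/5}$. Except with a further probability $\delta$, the last query of that run is within distance $1$ of $x^1$. Every edge within $R/400$ of $x^1$ then touches that query. Therefore
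\[
\E\,\varphi(T(Z))\ge1-2\delta-Ce^{-d/5}.
\]

Next let $X\sim\pi^{\otimes n}$. Up to total variation $2n/\mathcal Z$, we can generate $X$ from $n$ independent uniform edges, by choosing a uniform point on each segment and adding noise with density proportional to $k$. This uses only the endpoint positions, and it puts $X^1$ within $R/400$ of the first edge. Generating $X$, running $\back$ and then running $T$ is one algorithm with at most $2q+1$ queries. By Lemma \ref{lem:explore}(ii), it reaches the first edge with probability at most $Ce^{-d/5}$. Therefore
\[
\E\,\varphi(X)\le Ce^{-d/5}.
\]

Since $0\le\varphi\le1$, the average of $\TV(T_\#f_0,\pi^{\otimes n})$ over the target and the tape is at least $1-2\delta-Ce^{-d/5}$. Some target attains this bound.
\end{proof}

\section{Conclusion}\label{sec:concl}
A smooth invertible flow can be computed from the score in polynomial time along any short regular annealing path, and hence for every smooth log-concave target. Fast mixing at the target alone is weaker. It gives a quasi-polynomial query bound when its constants are fixed, but with polynomial constants it leaves an exponential gap between reversible samplers and Langevin dynamics.

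Our polynomial exponents are large, and the frozen flow is not offered as a practical method. Its velocity has polynomially bounded derivatives, but we prove only an exponential Lipschitz bound for the resulting map. We also leave open whether polynomially many queries suffice for fixed $K$, and how the cost grows with $K$: the constant $C_K$ in Theorem \ref{thm:lsi} is exponential in a power of $K$, while Theorem \ref{thm:lower} has $\sqrt K$ in the exponent.

\end{document}
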